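# A Short Proof of the Least Upper Bound on the Number of Hidden Neurons

Claude

*Autonomous unpublished manuscript*

*Abstract*—Huang and Huang showed that a perceptron with one hidden layer of $k-1$ threshold neurons can realize every function from a $k$-element subset of $E^n$ into $E^d$, and that no smaller number works in general. This paper proves the upper bound by expanding one square. Each input $p$ supplies its own neuron, with weight vector $p$ and threshold $p^Tp$. The proof needs no generic projection, no separation lemma, and no linear algebra, and it treats all output dimensions at once. The matching lower bound is also proved, and the argument is extended to other activation functions.

## I. INTRODUCTION

A basic question about a multilayer perceptron (MLP) with one hidden layer is "*how many hidden neurons does it take to store $k$ input-output pairs exactly?*". For threshold neurons, the main theorem of Huang and Huang [1, Sec. II] states that the least upper bound (LUB) on this number is $k-1$, with no condition on the positions of the inputs. For dichotomies, the count $k-1$ goes back to Nilsson [2]; see also [3]. This paper is concerned with how little is needed to prove the theorem.

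Earlier proofs first show that a suitable hidden layer exists. In [1], an input is cut off from the others by intersecting two spheres and shifting a tangent hyperplane. This is repeated, and the resulting triangular matrix is inverted. Sartori and Antsaklis [4] choose the hidden weights almost arbitrarily, which moves the work into showing that a matrix has full rank. The simplest proof known to us projects the inputs one-to-one onto a line and builds a staircase there. A recent version for threshold neurons is in the appendix of [5], and the projection is standard for other activation functions [6]–[8]. That proof rests on the existence of a direction avoiding up to $k(k-1)/2$ hyperplanes.

Section II gives a proof with no such preliminary step. Its closest predecessor is [1] itself. The use of an input of largest norm comes from Lemma 1 of that paper, and our hyperplanes are those of its Section III-B with the shift left out. Correcting one value at a time is the device of Newton interpolation. The contribution here is the shortened argument: without the shift, each neuron depends on a single input, and one inequality does the work of the whole geometric construction. No result of [1] is assumed.

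The proof of the main theorem is complete in Section II, and the later sections are supplements. Section III describes the resulting weights. Section IV shows that $k-1$ neurons are necessary on every input set. Section V applies the same inequality to other activation functions, and Section VI concludes.

## II. A DIRECT PROOF OF THE LUB

Let $E^n$ be $n$-dimensional Euclidean space, and fix $n,d\geq1$. Write $u(s)=1$ for $s\geq0$ and $u(s)=0$ for $s<0$. Other conventions for the signum function are covered by Remark 1. An MLP with $m\geq0$ hidden neurons computes

$$M(x)=b+\sum_{i=1}^{m}w_i\,u(a_i^Tx-t_i), \tag{1}$$

where $a_i\in E^n$, $t_i\in E$, and $b,w_i\in E^d$. It *realizes* a function $f:S\to E^d$ if $M(x)=f(x)$ for all $x\in S$.

*Definition 1:* The *neuron of* a point $p\in E^n$ is

$$h_p(x)=u(p^Tx-p^Tp). \tag{2}$$

*Theorem 1:* Let $S=\{x_1,\dots,x_k\}$ be any $k$-element subset of $E^n$, numbered so that $\|x_1\|\leq\cdots\leq\|x_k\|$. Every function $f:S\to E^d$ is realized by an MLP with the $k-1$ hidden neurons $h_{x_2},\dots,h_{x_k}$.

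*Proof:* For $k=1$, take the constant $f(x_1)$. For $k>1$, put $p=x_k$. Every other $x\in S$ satisfies

$$0<\|p-x\|^2=p^Tp-2p^Tx+x^Tx\leq2\,(p^Tp-p^Tx), \tag{3}$$

so $h_p(x)=0$, whereas $h_p(p)=1$. By induction, an MLP $M$ with hidden neurons $h_{x_2},\dots,h_{x_{k-1}}$ realizes $f$ on $S-\{p\}$. Then

$$M+\bigl(f(p)-M(p)\bigr)\,h_p \tag{4}$$

realizes $f$ on $S$. ∇∇

*Corollary 1:* Let $N(S,f)$ be the fewest hidden neurons with which $f$ can be realized. The maximum of $N(S,f)$ over all $k$-element sets $S\subset E^n$ and all $f:S\to E^d$ is $k-1$.

*Proof:* Theorem 1 gives $N(S,f)\leq k-1$. For equality, use collinear inputs as in [1]. Take nonzero vectors $v\in E^n$ and $e\in E^d$, and put $f(jv)=(-1)^je$ for $1\leq j\leq k$. The output of a hidden neuron at $jv$ is two-valued and monotone in $j$, so it changes at most once. Since $f$ changes at each of the $k-1$ steps from $j$ to $j+1$, some hidden neuron must change at each step. Hence at least $k-1$ are needed. ∇∇

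These two statements contain Theorem 1, Corollaries 1 and 2, and the LUB assertion of [1], including the fact that one hidden layer serves all functions on $S$.

*Remarks:*

1. The value of $u(0)$ is immaterial. Let $\epsilon>0$ be smaller than every positive number of the form $p^Tp-p^Tx$ with $p,x\in S$. Lowering all thresholds by $\epsilon$ changes no output on $S$ and leaves no input on a hyperplane, as [1] requires. Neurons with values $\pm1$ are also covered, because an affine change of their outputs is absorbed by $b$ and the $w_i$. The lower bound applies to any two-valued threshold neuron, even when the output of the MLP is thresholded. For the three-valued signum function, Theorem 2 supplies the lower bound.

2. For comparison, the projection proof has three steps:

   i) Show that some $a\in E^n$ is orthogonal to none of the differences $x_i-x_j$, $i\neq j$.

   ii) Number the inputs by increasing $a^Tx_j$.

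   iii) Check that $f(x_1)+\sum_{j\geq2}\bigl(f(x_j)-f(x_{j-1})\bigr)u(a^Tx-a^Tx_j)$ telescopes to $f$ on $S$.

   Steps ii) and iii) correspond to our numbering and to (4). Step i) is a separate existence lemma, usually proved by a measure argument or by counting the roots of a polynomial. It cannot be avoided by fixing $a$ beforehand, since for $n\geq2$ every $a$ fails on some two-element set. Theorem 1 has only the expansion (3) in its place. The reason for the saving is that ties in $a^Tx$ must be excluded, whereas ties in $\|x\|$ do no harm.

## III. EXPLICIT REALIZATIONS

Section III-A identifies the neurons (2) for binary inputs, and Section III-B gives the output weights in general.

### A. Switching Functions

*Observation 1:* If $p,x\in\{0,1\}^n$, then $h_p(x)=\prod_{i:\,p(i)=1}x(i)$.

*Proof:* We have $p^Tx\leq p^Tp$, with equality exactly when $x(i)=1$ for every $i$ with $p(i)=1$. ∇∇

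On the hypercube, the neurons (2) are therefore the AND gates of [1, Sec. III-A, Method ii)], and Theorem 1 is the classical expansion of a function as a multilinear polynomial. Inequality (3) shows that the same formula works on every finite subset of $E^n$.

The hidden weights here are all 0 or 1. By contrast, a one-to-one projection of the hypercube with integer weights must place $2^n$ distinct integers in an interval of length $\sum_i|a(i)|$. Some weight then has magnitude at least $(2^n-1)/n$.

The advantage is reversed in the output layer. Parity equals $\frac12\bigl[1-\prod_i(1-2x(i))\bigr]$, so one of its output weights has magnitude $2^{n-1}$, whereas the staircase uses only $0$ and $\pm1$.

### B. Arbitrary Functions

Unrolling (4) gives $M=b+\sum_{j=2}^kw_jh_{x_j}$, where

$$b=f(x_1),\qquad w_j=f(x_j)-b-\sum_{i=2}^{j-1}w_i\,h_{x_i}(x_j). \tag{5}$$

Each $h_{x_i}(x_j)$ is 0 or 1, so the output weights come from the values of $f$ by additions and subtractions alone. Integer data thus give integer weights and thresholds throughout.

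When a new input joins $S$, all existing hidden neurons are kept and one is added. Only the output layer has to be recomputed.

## IV. A LOWER BOUND FOR EVERY INPUT SET

Corollary 1 used a special input set. For real-valued functions, any input set will do. Dimension counts are a standard source of lower bounds for interpolation (see, e.g., [9], [10]), and the count below is taken over the rational numbers.

*Theorem 2:* On every $k$-element set $S\subset E^n$ there is a function $f:S\to E$ with $N(S,f)=k-1$. This $f$ still requires at least $k-1$ hidden neurons if $u$ is replaced by any function with rational values.

*Proof:* Let $f(x_j)$ be the logarithm of the $j$-th prime. By unique factorization, these $k$ numbers are linearly independent over the rationals. If (1) realizes $f$, they all lie in the rational span of $b,w_1,\dots,w_m$, so $k\leq m+1$. For threshold neurons, Theorem 1 gives equality. ∇∇

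For $d>1$, it suffices to take this $f$ as the first coordinate.

## V. AN UPPER BOUND FOR OTHER ACTIVATION FUNCTIONS

It is known that $k$ hidden neurons suffice for continuous nonpolynomial activation functions [6], and for bounded nonlinear ones with a limit at one infinity [11]. The proof below borrows the familiar device of scaling up the weights, used in [11], and puts (3) in place of the projection. It assumes neither continuity nor boundedness.

*Theorem 3:* Let $\sigma:E\to E$ be nonconstant, with a finite limit at $-\infty$ or at $+\infty$, and replace $u$ by $\sigma$ in (1). For every $k$-element set $S\subset E^n$, there are $k-1$ hidden neurons with which every $f:S\to E^d$ can be realized.

*Proof:* Invertible affine changes of the argument or the value of $\sigma$ are absorbed by the parameters in (1). We may therefore assume that $\sigma(s)\to0$ as $s\to-\infty$ and, since $\sigma$ is nonconstant, that $\sigma(0)=1$. Number $S$ as in Theorem 1 and put

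$$g_1(x)=1,\qquad g_j(x)=\sigma\bigl(\lambda_j(x_j^Tx-x_j^Tx_j)\bigr),\quad 2\leq j\leq k.$$

Let $D_j$ be the $j$-by-$j$ matrix with $(i,l)$ entry $g_l(x_i)$. Then $\det D_1=1$.

Suppose that $\lambda_2,\dots,\lambda_{j-1}$ have been fixed with $\det D_{j-1}\neq0$. Only the last column of $D_j$ depends on $\lambda_j$. By (3) with $p=x_j$, that column tends to $[0,\dots,0,1]^T$ as $\lambda_j\to\infty$. Hence $\det D_j\to\det D_{j-1}$, and we can fix $\lambda_j$ with $\det D_j\neq0$.

Thus $D_k$ is nonsingular, and each coordinate of $f$ is a linear combination of $g_1,\dots,g_k$ on $S$. ∇∇

## VI. CONCLUSION

The upper bound of [1] follows from one fact: the neuron of $p$ fires at $p$ and at no other point of equal or smaller norm. If the inputs are taken in order of norm, each new neuron corrects one value and disturbs none of the earlier ones. For a network of fixed size, Theorems 1 and 2 say that $m$ hidden threshold neurons can realize all real-valued functions on a finite set exactly when the set has at most $m+1$ elements.

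## REFERENCES

[1] S.-C. Huang and Y.-F. Huang, "Bounds on the number of hidden neurons in multilayer perceptrons," *IEEE Trans. Neural Networks*, vol. 2, no. 1, pp. 47–55, 1991.

[2] N. J. Nilsson, *Learning Machines*. New York: McGraw-Hill, 1965.

[3] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, pp. 193–215, 1988.

[4] M. A. Sartori and P. J. Antsaklis, "A simple method to derive bounds on the size and to train multilayer neural networks," *IEEE Trans. Neural Networks*, vol. 2, no. 4, pp. 467–471, 1991.

[5] Y. Chen, A. Li, J. Kim, and J. Lavaei, "Structural correspondence and universal approximation in diagonal plus low-rank neural networks," arXiv:2605.05659, 2026.

[6] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[7] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, "Understanding deep learning requires rethinking generalization," in *Proc. Int. Conf. Learning Representations*, 2017, arXiv:1611.03530.

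[8] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," in *Advances in Neural Information Processing Systems 32*, 2019, arXiv:1810.07770.

[9] E. D. Sontag, "Remarks on interpolation and recognition using neural nets," in *Advances in Neural Information Processing Systems 3*, 1990, pp. 939–945.

[10] A. Elisseeff and H. Paugam-Moisy, "Size of multilayer networks for exact learning: Analytic approach," in *Advances in Neural Information Processing Systems 9*, 1996, pp. 162–168.

[11] G.-B. Huang and H. A. Babri, "Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions," *IEEE Trans. Neural Networks*, vol. 9, no. 1, pp. 224–229, 1998.
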